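# Sequential Calibration When Forecasts Move Outcomes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A published forecast can change the event it describes. We determine the minimax exponent of $\ell_1$ calibration error when, in every round, an adversary chooses a Lipschitz map from forecasts to outcome distributions. With $K$ outcomes, discretization gives error $O(T^{K/(K+1)})$ after $T$ rounds. For binary outcomes that ignore the forecast, Dagan et al. broke the resulting $T^{2/3}$ barrier. The optimal exponent there is now known to be a constant $\gamma\in(0.58,0.61)$ defined by the sign-preservation game.

We prove a dichotomy. With two outcomes the exponent is still $\gamma$. With $K\ge3$ outcomes the minimax error is $\Theta(T^{K/(K+1)})$ once the Lipschitz constant is at least $2$, so the classical barrier is optimal up to a constant factor.

The first half is a case of a universality theorem. One polynomial-time forecaster comes arbitrarily close to exponent $\gamma$ for every scalar calibration problem whose expected residual is one-sided Lipschitz in the forecast. In particular, $\gamma$ is also the minimax exponent for calibrating a quantile of scores with bounded density, the task behind threshold-calibrated conformal prediction. The second half is topological. When the zero of a vector field moves in two or more dimensions, the field need reverse only along a curve, and the adversary can hide that curve.

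## 1 Introduction

Calibration asks that forecasts can be taken at face value: among the occasions on which an event was given probability $0.3$, it should occur about three times in ten. Foster and Vohra [FV98] showed that a randomized forecaster can achieve this on any sequence of outcomes. Their model suits the weather, which does not read the forecast. It is less suited to elections, loan defaults or traffic, where people act on what is announced. Such forecasts are called *performative* [PZMH20]. Grunberg and Modigliani [GM54] observed that a correct public forecast exists whenever the reaction to it is continuous. We ask how quickly a forecaster can become calibrated when the reaction is unknown and keeps changing.

**Performative calibration.** Let $\Delta_K$ be the probability simplex on $K$ outcomes, with the Euclidean norm. In round $t$ the adversary chooses an $L$-Lipschitz *response* $\mu_t:\Delta_K\to\Delta_K$. Simultaneously the forecaster draws $p_t\in\Delta_K$. The outcome $o_t$, written as a standard basis vector, is drawn from $\mu_t(p_t)$. The forecaster sees only $o_t$, and its error is
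$$\mathrm{calerr}(T)=\sum_p\Big\|\sum_{t\le T:\,p_t=p}(o_t-p)\Big\|.$$
Let $V_K(T,L)$ be the minimax expected error. The case $L=0$ is ordinary sequential calibration. With no restriction on the responses, the error is linear [Oak85].

For ordinary binary calibration, the $O(T^{2/3})$ bound of [FV98] stood for more than twenty years. Qiao and Valiant [QV21] introduced the sign-preservation game to prove lower bounds. Dagan, Daskalakis, Fishelson, Golowich, Kleinberg and Okoroafor [DDF+25] used a variant of that game to beat $T^{2/3}$. Recently Noarov [Noa26] and Zou [Zou26] proved that $V_2(T,0)=T^{\gamma+o(1)}$ for a constant $\gamma$ determined by the game, and Noarov showed that $0.58008<\gamma<0.60791$.

The improvement comes from *covering up*: the forecaster returns to an old forecast value when doing so cancels the error stored there. The existing analyses use the fact that the expected residual at $p$ is $e-p$, for a single number $e$. Under performativity the expected residual can change sign many times, or vanish on an interval. This leads to the following question.

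**Question 1.1.** Can the classical discretization rate be beaten when outcomes react to forecasts, and by how much?

**Our contributions.** We answer the question for every number of outcomes.

**Theorem 1.2 (Dichotomy).**

1. For every fixed $L\ge0$, $\;V_2(T,L)=T^{\gamma+o(1)}$.
2. For every fixed $K\ge3$ and all $2\le L\le T^{1/(K-1)}$,
$$V_K(T,L)=\Theta\big(L^{\frac{K-1}{K+1}}\,T^{\frac{K}{K+1}}\big).$$
The lower bound holds against an oblivious adversary.
3. For every fixed $K\ge3$ there is $c_K>0$ with $V_K(T,0)=O(T^{K/(K+1)-c_K})$.

So Lipschitz performativity leaves the exponent unchanged exactly when there are two outcomes. Part 3 is a short consequence of [DDF+25], included to establish this contrast.

Part 1 has little to do with probabilities or means. In a *scalar calibration problem* (Definition 2.1), a forecast $p\in[0,1]$ produces a bounded residual whose mean decreases in $p$ at rate at most $L$. The mean may increase in any way.

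**Theorem 1.3 (Universality).** For every scalar calibration problem with constant $L\ge1$, there is a forecaster with expected error $O(LT^\gamma\log^3T)$ against adaptive adversaries. For each $\eta>0$, error $O_\eta(LT^{\gamma+\eta})$ is attained with polynomially many arithmetic operations. Both forecasters observe only their own residuals. If the problem is nondegenerate, an oblivious adversary forces error $T^{\gamma-o(1)}$.

Quantiles are a notable example. Calibrating a quantile means attaining the target coverage conditional on the threshold used [GJN+22, BGJ+22, NR23]. Discretization gives error about $T^{2/3}$, and we know of no better earlier bound. Theorem 1.3 gives the exact exponent, with no lower bound on the density of the scores.

Perdomo [Per25] showed that online multicalibration methods yield valid performative predictions. That work does not determine the minimax rate of the $\ell_1$ error studied here. Our forecaster combines Foster's randomization between two neighboring values [Fos99] with defensive forecasting [VTS05]. Like the forecasters of [Che26, Zou26], it tracks observed residuals. Its combinatorial input adapts ideas of [Noa26, Zou26], as explained in Sections 4 and 5. The lower bound for $K\ge3$ uses a path of cubes like that of Hirsch, Papadimitriou and Vavasis [HPV89], although our path is public. We do not improve the numerical bounds on $\gamma$, and we leave open the rate for $K\ge3$ with contracting responses.

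## 2 Preliminaries

### 2.1 Scalar calibration problems

An *adaptive* adversary sees the past and the forecaster's current distribution, but not its current draw. An *oblivious* adversary samples all its moves before play begins.

**Definition 2.1.** In a scalar calibration problem with constant $L$, a move of the adversary assigns to each $p\in[0,1]$ the law of a residual $X\in[-1,1]$. We require $X\ge0$ when $p=0$ and $X\le0$ when $p=1$. The *drift* $f(p)=\mathbb E[X\mid p]$ must satisfy
$$f(p)-f(p')\le L(p'-p)\qquad\text{for } p<p'.\tag{1}$$
In round $t$ the forecaster draws $p_t$ and observes $X_t$. We write $E(p)$ for the sum of the residuals observed so far at $p$. The error is $\sum_p|E(p)|$ after $T$ rounds.

The problem is *nondegenerate* if there are an interval $I$ and a constant $c>0$ with the following property. For each $e\in I$, some move has a drift with the sign of $e-p$ and $|f(p)|\ge c|e-p|$ for all $p$, and has $\mathrm{Var}(X\mid p)\ge c$ for $p\in I$.

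- **Performative binary outcomes.** Take $X=o-p$ with $o\sim\mathrm{Ber}(\mu(p))$. An $L$-Lipschitz response gives (1) with constant $L+1$. Any nondecreasing response, continuous or not, gives (1) with constant $1$. Constant responses in $I=[1/4,3/4]$ show nondegeneracy. Hence Theorem 1.3 implies part 1 of Theorem 1.2.
- **Quantiles.** Fix $\tau\in(0,1)$ and $L>1$. Take $X=\tau-\mathbf 1[Y\le p]$, where the score $Y$ has a density on $[0,1]$ bounded by $L$. For nondegeneracy, let $I$ be a small interval around $\tau$, and use density $\tau/e$ on $[0,e]$ and $(1-\tau)/(1-e)$ on $(e,1]$.

### 2.2 Sign preservation and the exponent $\gamma$

In a word $k_1,\dots,k_\ell$ over $[n]$, position $t$ is *right-stable* if every later letter is at least $k_t$. It is *strictly* right-stable if every later letter exceeds $k_t$. Left stability is defined symmetrically.

For a random word, let $a_t$ and $b_t$ be the probabilities that $t$ is strictly right-stable and strictly left-stable, given the first $t$ letters. These are the chances that a plus or a minus placed at step $t$ is preserved. Define
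$$U(n,s)=\sup\ \mathbb E\sum_{t\le\ell}\min(a_t,b_t),\qquad \gamma=\sup_{n\ge2,\,s\ge1}\frac{\log(nU(n,s))}{\log(n^2s)},$$
where the first supremum is over random words of length at most $s$. This is the form of $\gamma$ given in [Zou26], where $U$ is shown to be within a factor of two of the value of the game in [DDF+25]. By definition,
$$U(n,s)\le n^{2\gamma-1}s^\gamma.\tag{2}$$
Since $1\le U(n,s)\le\min(n,s)$, we have $1/2\le\gamma\le2/3$.

Conditioning $a_t,b_t$ on more information can only decrease the expected sum, because the minimum is concave. We also use *substitution*: replace each letter of a random word by an independent copy of a second random word, and order pairs of letters lexicographically. Given the outer and inner prefixes, the two probabilities at position $(t,t')$ are at least $a_ta'_{t'}$ and $b_tb'_{t'}$. In particular,
$$U(nn',ss')\ge U(n,s)\,U(n',s').\tag{3}$$

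## 3 Overview of Theorem 1.2

**Keeping the errors in order.** The scalar forecaster keeps every value with positive error to the left of every value with negative error, and it only forecasts between the two groups. It cannot move left of a positive error until that error is gone. A surviving error therefore corresponds to a stable position in the forecaster's *own* sequence of forecasts. Other zeros of the drift play no role.

**Choosing which error grows.** Suppose the nearest positive and negative errors sit at $a<b$, with $b-a\le w$. For $L=1$, condition (1) says that for any $\theta$, either $f(a)\le\theta+w$ or $f(b)\ge\theta$. Randomizing between $a$ and $b$ lets the forecaster behave as if it knew which alternative holds.

If $\theta=w$, the positive error grows by $O(w)$ per round, while the negative error drifts toward zero and gains at most about $1/w$. If $\theta=-2w$, the roles are reversed. So the forecaster can choose the sign of its error whatever the shape of the drift. The choices of $w$ and of the sign are delegated to a *schedule*, which we build from (2).

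**Why this fails in higher dimensions.** On a line, when the zero of the drift passes a point, the drift there reverses. Error stored beforehand can then be cancelled. In the plane, the drift can rotate instead. Topology still forces exact reversal along a curve in the wake of the zero, but the adversary can perturb this curve at random. No point chosen in advance is then a safe place to store error. The zero can visit every cell of a grid and leave sampling noise in each one.

## 4 From Schedules to Forecasters

### 4.1 Schedules

Let $N$ be a power of two, and divide $[0,1]$ into $N$ equal *cells*. Their endpoints are the *grid points*.

**Definition 4.1.** A *schedule* is a deterministic online rule. Before step $t$ it displays a partition of $[0,1]$ into closed dyadic intervals of length at least $1/N$, each marked $+$ or $-$. It then receives a cell $c_t$. Let $J_t$ be the displayed interval containing $c_t$, and let $s_t$ be its mark. The schedule has *cost* at most $C$ if every word $c_1,\dots,c_T$ satisfies
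$$\sum_{\substack{t\text{ right-stable}\\ s_t=+}}|J_t|\;+\sum_{\substack{t\text{ left-stable}\\ s_t=-}}|J_t|\;+\;\sum_{J\in\mathcal J}\frac1{|J|}\;\le\;C.$$
Here $\mathcal J$ is the set of distinct intervals $J_t$ for which $t$ is stable in at least one direction.

This is a multiscale version of the charge in [Zou26, Section 4.2].

**Theorem 4.2.** A schedule of cost $C$ yields a forecaster with expected error $O\big(L(N+C\log(NT))\big)$ for every scalar calibration problem with constant $L\ge1$.

### 4.2 The forecaster

Dividing the residuals by $L$, we may assume $L=1$. All forecasts will be grid points. Call a grid point $z$ *positive* if $E(z)>1$, *negative* if $E(z)<-1$, and *neutral* otherwise. The point $0$ is never negative, and the point $1$ is never positive. For each grid point $z$ and each of the $D=1+\log_2N$ dyadic lengths $w$, the forecaster keeps a *wealth* $W_z^w$, initially zero.

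> **Algorithm 1** (one round). Let $a$ be the largest positive point, or $-\infty$ if there is none. Let $b$ be the smallest negative point, or $+\infty$ if there is none.
>
> **Probe.** If some endpoint $z$ of a displayed interval satisfies $a<z<b$:
> 1. Forecast $z$, update $E(z)$, and set $W_z^w=1$ for all $w$.
> 2. Send the schedule a cell adjacent to $z$. Use the cell on its right if $z$ is now positive, the cell on its left if $z$ is now negative, and either one otherwise.
>
> **Hedge.** Otherwise $[a,b]$ lies in one displayed interval, of length $w$.
> 1. Put $(\alpha,\beta)=(2w,w)$ if its mark is $+$, and $(\alpha,\beta)=(-w,-2w)$ if its mark is $-$. Put $\lambda=w/9$.
> 2. With probability $W_b^w/(W_a^w+W_b^w)$, forecast $a$, update $E(a)$, multiply $W_a^w$ by $1+\lambda(X_t-\alpha)$, and send the cell on the right of $a$.
> 3. With the remaining probability, forecast $b$, update $E(b)$, multiply $W_b^w$ by $1+\lambda(\beta-X_t)$, and send the cell on the left of $b$.

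The algorithm is well defined. All positive points stay to the left of all negative points, because a probe lies between the two groups and a hedge can only make a point neutral. If $a=-\infty$ then $0$ can be probed, and if $b=+\infty$ then $1$ can be probed. So in a hedge both points exist, and both have been probed before. Each multiplier lies in $[2/3,4/3]$, so their wealths are positive.

**Lemma 4.3.** The final total wealth $W=\sum_{z,w}W_z^w$ satisfies $\mathbb E W\le DT$.

*Proof.* A probe adds at most $D$. In a hedge, the expected change given the past and the adversary's move is
$$\frac{W_a^wW_b^w}{W_a^w+W_b^w}\,\lambda\,\big(f(a)-f(b)-(\alpha-\beta)\big).$$
This is at most zero, since $f(a)-f(b)\le b-a\le w=\alpha-\beta$. ∎

Put $H=\ln(1+W)$. Let $z$ be a point that is positive after round $T$. It last became positive in some probe. Let $R_z$ consist of that round and all later rounds that forecast $z$. These later rounds are hedges with $a=z$.

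**Lemma 4.4.** Every round in $R_z$ is right-stable. If $J(z)$ is a shortest interval among $\{J_t:t\in R_z\}$, then $z$ is the left endpoint of $J(z)$, and
$$E(z)\le3\sum_{t\in R_z,\ s_t=+}|J_t|+\frac{18H+2}{|J(z)|}.$$

*Proof.* Every round in $R_z$ sends the cell immediately to the right of $z$. While $z$ is positive we have $a\ge z$, so every cell sent lies to the right of $z$. This proves stability.

The point $z$ is an endpoint of the dyadic interval used in its probe, so it is a multiple of $|J(z)|$. Since $J(z)$ contains the cell on the right of $z$, its left endpoint is $z$.

Just after the probe, $E(z)\le2$ and every $W_z^w$ equals $1$. Fix $w$, and sum over the hedges in $R_z$ with $|J_t|=w$. We use $\ln(1+x)\ge x-x^2$ for $|x|\le1/3$, together with $|X_t-\alpha_t|\le3$ and $9\lambda=w$:
$$H\ge\ln W_z^w\ge\lambda\sum_t(X_t-\alpha_t-w).$$
The quantity $\alpha_t+w$ equals $3w$ when the mark is $+$, and $0$ when the mark is $-$. Therefore
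$$\sum_tX_t\le3w\cdot\#\{t:s_t=+\}+9H/w.$$
Summing over the dyadic lengths $w\ge|J(z)|$ gives the claim. ∎

*Proof of Theorem 4.2.* Distinct positive points have disjoint sets $R_z$. They also have distinct intervals $J(z)\in\mathcal J$, since $z$ is the left endpoint of $J(z)$. Their total error is therefore at most $(18H+3)C$.

Negative points are symmetric. Their rounds are left-stable, and $w-\beta_t$ equals $3w$ when the mark is $-$ and $0$ when it is $+$. Neutral points contribute at most $N+1$. Finally, $\mathbb EH\le\ln(1+DT)$ by Lemma 4.3 and Jensen's inequality. ∎

### 4.3 The logarithmic bound

We use the following result only for the bound $O(LT^\gamma\log^3T)$. All exponents in Theorem 1.3 follow without it, from Section 5 and Appendix A.

**Lemma 4.5** ([Zou26, Lemma 8], with $B=1$). For all $n$ and $T\ge2$, there is a table assigning an action in $\{+,-,\downarrow\}$ to each nonempty word over $[n]$ of length at most $T$, with the following property. Give each position of such a word the action of the prefix ending there. Let $A$ count the right-stable positions with action $+$ and the left-stable positions with action $-$. Let $A'$ count the pairs (letter, direction) for which some position with that letter has action $\downarrow$ and is stable in that direction. Then $A/n+nA'=O(T^\gamma\log^{1-\gamma}T)$.

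Take $N\in[\sqrt T,2\sqrt T)$. For each $n=1,2,4,\dots,N/2$, run a table on the word that records which interval of length $1/n$ contains $c_t$. To display a partition, start from $[0,1]$. Look up the action that the current interval would receive as the next letter. Bisect it if the action is $\downarrow$, and otherwise use the action as its mark. Mark intervals of length $1/N$ with $+$.

Stability passes to the coarser words. Each $J\in\mathcal J$ other than $[0,1]$ has a parent counted in some $A'$, and each parent has two children. So the cost is at most
$$1+T/N+4\sum_n(A/n+nA')=O(T^\gamma\log^2T).$$
Theorem 4.2 now gives the first bound in Theorem 1.3.

## 5 An Efficient Schedule

**Theorem 5.1.** For every rational $g\in(\gamma,3/4)$, there is a polynomial-time schedule with $N=O_g(\sqrt T)$ and cost $O_g(T^g)$.

Together with Theorem 4.2, this gives the second bound in Theorem 1.3. The reciprocal weights and the reflection argument in Lemma 5.2 appear in both [Noa26] and [Zou26]. Sorting letters by two ages is a device of [Zou26]. We prove the versions we need.

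### 5.1 Lemmas for the recursion

**Lemma 5.2.** For all $m\ge2$ and $s\ge1$, one can assign weights $x_t$ online, each an integer power of two, so that every word over $[m]$ of length at most $s$ satisfies
$$\sum_{t\text{ strictly right-stable}}x_t+\sum_{t\text{ strictly left-stable}}x_t^{-1}=O\big(m^{2\gamma-1}s^\gamma\log(2s)\big).$$

*Proof.* First allow any weight in $[1/(2s),2s]$ for each prefix. The left side is convex in the weights. By the minimax theorem, it suffices to bound its expectation for a known random word.

Take $x_t^2=(b_t+s^{-2})/(a_t+s^{-2})$. Then $a_tx_t+b_t/x_t$ is at most $4/s$ if $\min(a_t,b_t)<s^{-2}$, and at most $4\sqrt{a_tb_t}$ otherwise. Sort the positions of the second kind into $O(\log(2s))$ classes, within which $a_t/b_t$ varies by a factor of at most two. Let $G$ be the expected sum of $\sqrt{a_tb_t}$ over one class.

Substitute into the word a copy of itself with the alphabet reversed. If $t$ and $t'$ both lie in the class, then position $(t,t')$ contributes at least
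$$\min(a_tb_{t'},\,b_ta_{t'})\ge\sqrt{a_tb_ta_{t'}b_{t'}/2}.$$
Hence $G^2/\sqrt2\le U(m^2,s^2)\le(m^{2\gamma-1}s^\gamma)^2$ by (2). Sum over the classes, and round the weights to powers of two. ∎

The *left age* of an occurrence of a letter $c$ is the number of occurrences of $c$ since the last smaller letter, counting itself. If there is no earlier smaller letter, count from the start. The *right age* is defined in the same way with larger letters.

**Lemma 5.3.** In a word of length at most $s$, the occurrences with left age greater than $r$ form a subword with at most $2s/r$ runs of equal letters. The same holds for right age.

*Proof.* Put two occurrences of $c$ in the same block if no smaller letter lies between them. Only blocks with more than $r$ members contribute to the subword, and there are at most $s/r$ such blocks.

Two blocks cannot alternate in the pattern $PQPQ$. Blocks with the same letter do not interleave at all, and a smaller letter cannot occur inside a block. A word on $k$ symbols with no such alternation has at most $2k-1$ runs. Indeed, after merging runs, each return to an earlier symbol means that the symbol just before it never occurs again. ∎

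**Lemma 5.4.** There is a power of two $m=m(g)$ with the following property. Let $S\ge m^2$ be a power of two. The positions of a word over $[m]$ of length at most $S$ can be split online into *groups*, each using a single letter. At its first position, a group receives a weight $x$ and a capacity $S'\in[S/m^2,S]$, both powers of two. It never holds more than $S'$ positions. At all times,
$$\sum_{\substack{\text{groups with a}\\\text{right-stable position}}}x\,(S'/S)^g\le m^{2g-1},\qquad\sum_{\substack{\text{groups with a}\\\text{left-stable position}}}x^{-1}(S'/S)^g\le m^{2g-1}.$$

*Proof.* Let $h$ be a large integer, and put $r=2^h$ and $m=r^h$. We bound the first sum; the second is symmetric.

Call a position *light* if both its ages are at most $S/m^2$. Cut the light occurrences of each letter into consecutive groups of capacity $S/m^2$ and weight $1$. The right-stable occurrences of a letter are its final occurrences, and they have distinct left ages. So at most $S/m^2$ of them are light, and these meet at most two groups. Light groups therefore contribute at most $2m^{1-2g}\le2$.

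Put $s_j=m^2/r^j$ for $0\le j\le2h$. A *stream of order $j$* is a subword with at most $2s_j$ runs. Split the remaining positions according to which age is too large, preferring the left age if both are. By Lemma 5.3 this gives two streams of order $0$.

Process a stream of order $j$ as follows. Cut its runs into *chunks* of $S/s_j$ positions, where the last chunk of a run may be shorter. There are at most $3s_j$ chunks. Regard each chunk as one letter, and compute ages in this word of chunks. Pass on the chunks that have an age greater than $3r$, split as before. By Lemma 5.3 they form two streams of order $j+1$. Nothing is passed on at order $2h$, so there are fewer than $2^{2h+2}$ streams in all.

Every other chunk becomes a group of capacity $S/s_j$. Sort these groups into $9r^2$ classes by their pair of ages. Assign weights in each class by Lemma 5.2 with $s=3s_j$.

Suppose a group contains a right-stable position. Then no later chunk has a smaller letter, and later chunks with the same letter have larger left ages. So the group is strictly right-stable within its class. Each class thus contributes
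$$O\big(m^{2\gamma-1}s_j^{\gamma-g}\log m\big)=O\big(m^{2\gamma-1}\log m\big).$$
The total is at most $2+2^{O(h)}m^{2\gamma-1}$. Since $m=2^{h^2}$, this is at most $m^{2g-1}$ for large $h$. ∎

### 5.2 Proof of Theorem 5.1

We grow a tree. A node has a dyadic interval $I$, a capacity $S$, and budgets $u,v>0$ satisfying
$$uv=B^2,\qquad\text{where } B=|I|^{2g-1}S^g.$$
The root has $I=[0,1]$ and $u=v=S_0^g$. Its capacity $S_0$ is the least power of two that is at least $\max(T,m^2)$.

A node is a *leaf* if $S|I|\le\max(u,v)$. A leaf is marked $+$ if $u\ge v$, and $-$ otherwise. An internal node has $S|I|>B$, and hence $S>|I|^{-2}$. Nodes below the root will have $|I|\le1/m$, so every internal node has $S\ge m^2$.

An internal node divides $I$ into $m$ equal parts. It applies Lemma 5.4 to the word of parts containing the cells it receives. Each group becomes a child, whose interval is that part and whose capacity is $S'$. The child's budgets are
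$$u'=u\,x\,m^{1-2g}(S'/S)^g,\qquad v'=v\,x^{-1}m^{1-2g}(S'/S)^g.$$

All intervals have length at least $1/(m\sqrt{S_0})$, so we can take $N=O(\sqrt T)$. At each node, the child that would receive the next cell depends only on the part containing that cell. Hence the leaves that could receive the next cell partition $[0,1]$. This is the displayed partition. It is computable in polynomial time, since the tables from Lemma 5.2 have constant size.

By Lemma 5.4 and induction on the tree,
$$\sum_{\text{leaves with a right-stable position}}u\le S_0^g,\qquad\sum_{\text{leaves with a left-stable position}}v\le S_0^g.\tag{4}$$
A leaf marked $+$ receives at most $S$ cells and has $S|I|\le u$. So (4) bounds the first sum in Definition 4.1, and likewise the second.

For the third sum, note that an internal node has $B^2=S(S|I|^2)^{2g-1}\ge S$. Therefore
$$\min(u,v)=B^2/\max(u,v)\ge1/|I|.$$
The newest position of a word is stable in both directions, so Lemma 5.4 gives $u'\le u$ and $v'\le v$ for every child. Also $B'\ge m^{1-4g}B\ge m^{-2}B$. Thus $u'=B'^2/v'\ge m^{-4}u$, and similarly $v'\ge m^{-4}v$. Every leaf therefore satisfies $1/|I|\le m^5\min(u,v)$. By (4), the third sum is at most $2m^5S_0^g$. ∎

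## 6 A Tight Barrier for Three or More Outcomes

We now prove part 2 of Theorem 1.2. Put $d=K-1\ge2$. Constants in this section depend only on $K$.

### 6.1 The upper bound

This is the fixed-point method of [KF08, FH21], with a Lipschitz response added. Triangulate $\Delta_K$ into simplices of diameter at most $h$, using $M=O(h^{-d})$ vertices. Let $\varphi_z$ be the barycentric coordinate function of vertex $z$, and let $E(z)$ be the sum of the residuals $o_t-z$ there. Put $\rho=\sqrt{T/M}$ and
$$\Phi=\sum_z\sqrt{\rho^2+\|E(z)\|^2},\qquad G_z=\frac{E(z)}{\sqrt{\rho^2+\|E(z)\|^2}},\qquad G(p)=\sum_z\varphi_z(p)G_z.$$

By Brouwer's theorem, some $\bar p$ equals the projection of $\bar p+G(\bar p)$ onto $\Delta_K$. Then $\langle G(\bar p),x-\bar p\rangle\le0$ for all $x\in\Delta_K$. Forecast $z$ with probability $\varphi_z(\bar p)$.

Each summand of $\Phi$ has Hessian at most $1/\rho$, and $\|o_t-z\|^2\le2$. So the expected increase of $\Phi$ is at most
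$$\sum_z\varphi_z(\bar p)\langle G_z,\mu_t(z)-z\rangle+\frac1\rho\;\le\;\langle G(\bar p),\mu_t(\bar p)-\bar p\rangle+(L+1)h+\frac1\rho\;\le\;(L+1)h+\frac1\rho.$$
The expected error is therefore at most $2\sqrt{MT}+(L+1)hT$. Taking $h=(L^2T)^{-1/(d+2)}$ gives the upper bound.

### 6.2 A moving zero with an unpredictable wake

Let $u$ be the negative of the first coordinate vector of $\mathbb R^d$, and let $u'$ be the second coordinate vector. Write $\hat Z=Z/\|Z\|$.

**Lemma 6.1.** There are constants $\Lambda\ge2$ and $\kappa\in(0,1/2)$ such that the following holds. Let $n\ge2$, $q=n^d$ and $R=2n\sqrt d$. There are closed unit cubes $Q_1,\dots,Q_q$ in the ball of radius $R$ about the origin, and random fields $Z_1,\dots,Z_{q+1}:\mathbb R^d\to\mathbb R^d$, with these properties.

1. Each $Z_i$ is $\Lambda$-Lipschitz, has norm at most $5/4$, and equals $-x/\|x\|$ for $\|x\|\ge2R$.
2. If $x$ lies in none of the cubes, then $Z_1(x)=\dots=Z_q(x)$, and this vector has norm at least $3/4$.
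3. If $x\in Q_j$, then $Z_i(x)=u$ for $i<j$, and $Z_i(x)=Z_{j+1}(x)$ for $i>j$. Moreover $\|Z_{j+1}(x)\|\ge3/4$.
4. If $x\in Q_j$, then $Z_{j+1}(x)$ is independent of $Z_1,\dots,Z_{j-1}$, and $\mathbb E\big[1+\langle\hat Z_{j+1}(x),u\rangle\big]\ge2\kappa$.

Property 4 says that no given point is certain to see its drift reversed. It has no analogue on the line.

*Proof.* **The path.** Take the unit cubes centered at $(i,0,\dots,0)$ for $0\le i<n$. Continue along a Hamiltonian path through the centers $\{n,\dots,2n-1\}\times\{0,\dots,n-1\}^{d-1}$, starting at the corner $(n,0,\dots,0)$. Call the first $q+2$ cubes $Q_0,\dots,Q_{q+1}$. All of them lie in the ball of radius $R$. All but $Q_0$ lie in the cone $x_1\ge\|x\|_\infty$.

Call the facet $Q_j\cap Q_{j+1}$ a *door*. Let $D_j$ be the interior of $Q_j\cup Q_{j+1}$. It meets no other cube of the path.

**The initial field.** Define $F(x)$ to have first coordinate $x_1$ and other coordinates $\mathrm{sign}(x_k)(|x_k|-x_1^+)^+$. The map $F$ is Lipschitz and positively homogeneous. Also $\langle F(x),x\rangle>0$ for $x\ne0$, so $\langle F(x),x\rangle\ge c\|x\|^2$ for some $c>0$.

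Let $\chi(x)$ be $\|x\|/R-1$, clipped to $[0,1]$. Outside the interior of $Q_0$, let $P_0(x)$ be the unit vector opposite to $(1-\chi(x))F(x)+\chi(x)x$. This field has a Lipschitz constant independent of $n$. It equals $u$ on $Q_1,\dots,Q_{q+1}$, and it equals $-x/\|x\|$ for $\|x\|\ge2R$.

**Moving the zero.** Suppose $P_j$ is a unit field outside the interior of $Q_j$, equal to $u$ on all later cubes. We obtain $P_{j+1}$ by changing it inside $D_j$, in three steps.

- A door with its relative boundary collapsed is a sphere of dimension $d-1\ge1$. It therefore has Lipschitz maps of every degree to $S^{d-1}$ that equal $u$ on that boundary. Redefine the field on the door by such a map, chosen so that the degree on $\partial Q_j$ becomes zero.
- By Hopf's theorem [Mil65], a map $\partial Q_j\to S^{d-1}$ of degree zero extends continuously to $Q_j$. Smoothing and renormalizing gives a Lipschitz extension. Use it on $Q_j$.
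- On $Q_{j+1}$, interpolate linearly along rays, from zero at the center to the values on the boundary.

The degrees on $\partial Q_j$ and $\partial Q_{j+1}$ add up to the degree on $\partial D_j$, which has not changed. So the degree of $P_j$ on $\partial Q_j$ is the same for all $j$. We may therefore choose each door map according to the direction of the door alone. For $j\ge1$, we may choose each extension according to the directions of the two doors alone. Only finitely many maps are then used, up to translation, and they do not depend on $n$. Hence all $P_j$ with $j\ge1$ are $(\Lambda-1)$-Lipschitz for a constant $\Lambda\ge2$.

**Hiding the wake.** Let $\psi_j(x)\le1/2$ be the distance from $x$ to the complement of $D_j$. Let $\xi_0,\xi_1,\dots$ be independent uniform signs, and set
$$Z_i=P_i+\frac14\sum_{j<i}\xi_j\psi_j\,u'.$$
At most two of the $\psi_j$ are nonzero at any point. So the added term is $1/2$-Lipschitz and has norm at most $1/4$. Also $Z_{j+1}-Z_j$ vanishes outside $D_j$. Properties 1–3 follow.

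Fix $x\in Q_j$. The vector $Z=Z_{j+1}(x)$ depends only on $\xi_{j-1}$ and $\xi_j$, which gives the independence in property 4. If $\langle P_{j+1}(x),u\rangle\ge0$, then $\langle Z,u\rangle\ge0$ and the inequality in property 4 holds.

Otherwise $\|P_{j+1}(x)-u\|\ge1$, so $x$ is at distance at least $1/\Lambda$ from every point where $P_{j+1}=u$. These points include the facets of $Q_j$ other than its two doors, and all its faces of dimension $d-2$. It follows that $x$ cannot be within $1/(2\Lambda)$ of both doors. Hence one of $\psi_{j-1}(x)$ and $\psi_j(x)$ is at least $1/(2\Lambda)$, and
$$\mathbb E\langle Z,u'\rangle^2\ge\frac1{64\Lambda^2}.$$
Finally, since $\|Z\|^2\le2$,
$$1+\langle\hat Z,u\rangle\ge\frac{1-\langle\hat Z,u\rangle^2}2\ge\frac{\langle\hat Z,u'\rangle^2}2\ge\frac{\langle Z,u'\rangle^2}4.$$
So property 4 holds with $\kappa=1/(512\Lambda^2)$. ∎

### 6.3 The lower bound

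**The adversary.** Identify the affine hull of $\Delta_K$ isometrically with $\mathbb R^d$, placing the uniform distribution at the origin. Let $r=1/(2K)$. In the ball of radius $r$, every outcome has probability at least $r$. For a small constant $c_1>0$, set
$$n=\lceil(L^2T)^{1/(d+2)}\rceil,\qquad w=\frac r{4R},\qquad\varepsilon=\frac{c_1L}n,\qquad\tau=\lceil T/n^d\rceil.$$
The assumption $L\le T^{1/d}$ gives $n\ge L$. Hence $\varepsilon\le c_1$ and $\varepsilon^2\tau\le2c_1^2$.

Sample the fields of Lemma 6.1. Divide the rounds into at most $q$ epochs of length $\tau$, where the last may be shorter. In epoch $i$, use the response
$$\mu(p)=p+\varepsilon Z_i(p/w).$$

This response is legal when $c_1$ is small. If $\|p\|\le r/2$, then $\|\mu(p)\|\le r$. Otherwise $\mu(p)$ lies on the segment from $p$ to the origin. In both cases $\mu(p)\in\Delta_K$. Its Lipschitz constant is at most $1+\varepsilon\Lambda/w\le1+L/2\le L$.

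Since the adversary is oblivious, we may assume that the forecaster is deterministic.

**The test.** Say that $p$ *belongs to cube $j$* if $j$ is the least index in $[q]$ with $p/w\in Q_j$. Put $A=40K/\kappa$. For each $j$, define a martingale $M_j$ starting at zero. In each round of epoch $j$ whose forecast belongs to cube $j$, add
$$A\varepsilon\,\langle o_t-\mu(p_t),u\rangle.$$
Stop $M_j$ once $|M_j|\ge1$. For small $c_1$ its increments are at most $1$ in absolute value, so $|M_j|\le2$.

The conditional variance of $\langle o_t,u\rangle$ is at most $1$. So $M_j$ is stopped with probability at most $A^2\varepsilon^2\tau$, which is at most $\kappa/40$ for small $c_1$. When $p_t$ belongs to a cube, this variance is at least $r$. This is because every outcome has probability at least $r$, and the $K$ coordinates of the unit vector $u$ sum to zero.

Using the final values of the $M_j$, define
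$$y(p)=\begin{cases}u+(1+\kappa)\hat Z_{j+1}(p/w)+\frac\kappa4M_ju&\text{if $p$ belongs to cube $j$},\\[2pt] \hat Z_1(p/w)&\text{if $p$ belongs to no cube.}\end{cases}$$
Since $\|y\|\le3$,
$$3\,\mathrm{calerr}(T)\ge\sum_t\langle y(p_t),o_t-p_t\rangle.\tag{5}$$

**One round.** Fix a round $t$ in epoch $i$. Condition on the earlier outcomes and on $Z_1,\dots,Z_i$. Write $Z=Z_i(p_t/w)$, and let $\bar y$ be the conditional mean of $y(p_t)$. Revealing $o_t$ changes this mean only through $M_i$. So the conditional mean of the $t$-th term of (5) is $\varepsilon\langle\bar y,Z\rangle$, plus a covariance term in rounds where $M_i$ is updated.

*Case 1: $p_t$ belongs to no cube.* Then $\langle\bar y,Z\rangle=\|Z\|\ge3/4$.

*Case 2: $p_t$ belongs to a cube $j>i$.* Then $Z=u$, and $M_j$ has conditional mean zero. By property 4,
$$\langle\bar y,Z\rangle=1+(1+\kappa)\,\mathbb E\langle\hat Z_{j+1}(p_t/w),u\rangle\ge2\kappa-\kappa=\kappa.$$

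*Case 3: $p_t$ belongs to a cube $j<i$.* Then $y(p_t)$ is already determined, and $Z=Z_{j+1}(p_t/w)$. So
$$\langle\bar y,Z\rangle\ge\|Z\|\big(\langle u,\hat Z\rangle+1+\kappa-\kappa/2\big)\ge\kappa/4.$$

*Case 4: $p_t$ belongs to cube $i$.* Then $\langle\bar y,Z\rangle\ge-4$. If $M_i$ has not been stopped, the covariance term is at least $\frac\kappa4A\varepsilon r=5\varepsilon$.

In every case, the conditional mean is at least $\kappa\varepsilon/4$ if $M_i$ has not been stopped, and at least $-4\varepsilon$ otherwise. So each term of (5) has expectation at least
$$\frac{\kappa\varepsilon}4-5\varepsilon\cdot\frac\kappa{40}=\frac{\kappa\varepsilon}8.$$
Therefore
$$\mathbb E\,\mathrm{calerr}(T)\ge\frac{\kappa\varepsilon T}{24}=\Omega\big(L^{\frac d{d+2}}T^{\frac{d+1}{d+2}}\big).$$
This proves part 2 of Theorem 1.2. ∎

## A The Lower Bound in Theorem 1.3

For ordinary binary outcomes this bound is in [Noa26, Zou26]. We prove it for every nondegenerate problem. The potential $\Psi$ below is the bias potential from the oblivious lower bound of [DDF+25].

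**The word.** Fix $n$ and $s$, and take a random word that attains $U(n,s)\ge1$. Positions with $\min(a_t,b_t)\le1/(2s)$ contribute at most $1/2$. So for some $\delta>0$, the number $\ell$ of positions with $\min(a_t,b_t)\in(2\delta,4\delta]$ satisfies
$$\delta\,\mathbb E\ell=\Omega\big(U(n,s)/\log(2s)\big).$$

Keep only these positions, and call their letters $k_1,\dots,k_\ell$. Append a final letter, uniform on $\{0,n+1\}$. For $i\le\ell$, let $A_i$ and $B_i$ be the events that all later letters are larger, or smaller, than $k_i$. Redefine $a_i,b_i$ as their probabilities given the original word up to the $i$-th kept position. Deleting letters only helps these events, and the final letter costs a factor of two. Hence $a_i,b_i\ge\delta$.

**The adversary.** Divide $I$ into equal half-open cells $0,\dots,n+1$ of width $w$. Put $\tau=\lceil w^{-2}\rceil$, and suppose $T\ge s\tau$. In epoch $i$, play the move for the midpoint $e_i$ of cell $k_i$. Each epoch $i\le\ell$ lasts $\tau$ rounds, and the final epoch takes the remaining rounds. Fix the forecaster's randomness. All conditioning below is on the play so far and on the original word up to the current epoch.

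**The drift.** In epoch $i$, let $\sigma(p)=1$ if $p<e_i$, and $\sigma(p)=-1$ otherwise. Let $\pi(p)\ge\delta$ be the conditional probability that $\sigma(p)$ never changes again. Define
$$\Psi=\sum_p\Big[\pi(p)\big(\sigma(p)E(p)\big)^+-\frac\delta3|E(p)|\Big].$$
This potential starts at zero and never exceeds the calibration error.

Each summand is a convex function of $\sigma(p)E(p)$, with slopes at least $\delta/3$. So each round increases $\Psi$ in expectation by at least $\delta|f(p_t)|/3$. A change of epoch does not decrease $\Psi$ in expectation, because the old $\pi(p)$ is the conditional mean of the new $\pi(p)$ times the indicator that $\sigma(p)$ is unchanged.

**The noise.** For $i\le\ell$, let $M_i$ be the sum of $w(X_t-f(p_t))/2$ over the rounds of epoch $i$ with $p_t$ in cell $k_i$, stopped once $|M_i|\ge1$. Then $|M_i|\le2$, and $M_i$ is stopped with conditional probability at most $\tau w^2/4\le1/2$. Define
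$$y(p)=\delta\sum_{i\le\ell:\ p\in\text{cell }k_i}\Big[(2+M_i)\frac{\mathbf 1_{A_i}}{a_i}-2\,\frac{\mathbf 1_{B_i}}{b_i}\Big].$$
Only the last visit to a cell can contribute, so $|y|\le4$.

The conditional mean of the $i$-th bracket is zero at the start of epoch $i$, so this term contributes nothing earlier. During epoch $i$, the conditional mean is the current value of $M_i$. After epoch $i$ it is zero or has the sign $\sigma(p)$, because $A_i$ remains possible only while the current cell is to the right of $k_i$, and $B_i$ only while it is to the left.

Hence $y(p_t)X_t$ has conditional mean at least $-2\delta|f(p_t)|$. It gains a further $c\delta w/2$ in each round where $M_i$ is updated.

**Conclusion.** We have $9\Psi+\sum_ty(p_t)X_t\le13\,\mathrm{calerr}(T)$. Each round contributes at least $\delta|f(p_t)|$ to the left side in expectation, plus $c\delta w/2$ if $M_i$ is updated. Outside the current cell, $|f(p_t)|\ge cw/2$. So each round of an epoch $i\le\ell$ contributes at least $c\delta w/2$ until $M_i$ is stopped. Therefore
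$$13\,\mathbb E\,\mathrm{calerr}(T)\ge\frac{c\,\delta w\tau}4\,\mathbb E\ell=\Omega\Big(\frac{nU(n,s)}{\log(2s)}\Big).$$

Given $\eta>0$, choose $n_0,s_0$ with $n_0U(n_0,s_0)\ge(n_0^2s_0)^{\gamma-\eta}$. Take $(n,s)=(n_0^k,s_0^k)$, with $k$ as large as the condition $s\tau\le T$ permits. Then $n^2s=\Theta_\eta(T)$, and (3) gives expected error $\Omega_\eta(T^{\gamma-\eta}/\log T)$. ∎

## B Proof of Part 3 of Theorem 1.2

We use the following consequence of [DDF+25], namely of its Theorem 1.3 and the bias and counting bounds in the proof of its Theorem 4.1. There is $c>0$ with this property. For $2\le N\le\sqrt{S/2}$, any sequence $e_1,\dots,e_S\in[0,1]$ can be rounded online to $p_1,\dots,p_S$, using $O(N)$ distinct values from a fixed finite grid, so that
$$\sum_p\Big|\sum_{t:\,p_t=p}(e_t-p)\Big|=O\big((SN^{-1-c}+N)\log S\big).$$

Let $L=0$ and $d=K-1$. By the minimax theorem, as in [Har23], the forecaster may assume that it knows the conditional mean of each outcome. Round the first $K-2$ coordinates of this mean down to multiples of $1/n$, and add the excess to the last coordinate. The result lies on one of $O(n^{d-1})$ parallel segments in $\Delta_K$, within $O(1/n)$ of the mean.

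Cut the rounds of each segment into batches of $S=\lceil T/n^{d-1}\rceil$. There are $O(n^{d-1})$ batches. Apply the rounding above to each batch, with $N=\lceil n^{1/(1+c)}\rceil$. This uses $O(n^{d-1}N)$ distinct forecasts. By Cauchy–Schwarz and the orthogonality of martingale differences, the sampling noise contributes $O(\sqrt{n^{d-1}NT})$. The expected error is therefore
$$O\Big(\big(T/n+n^{d-1}N\big)\log T+\sqrt{n^{d-1}NT}\Big).$$
Take $n=\lceil T^{1/(d+2)+\eta}\rceil$ for a small $\eta>0$. Then $N\le\sqrt{S/2}$ for large $T$. Since $n^{d-1}N=O(n^{d-c/(1+c)})$, every term has exponent strictly below $(d+1)/(d+2)$. ∎
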